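# FASTER COMPUTATION OF NESTED REORDER INTERVALS FOR MULTI-ITEM DISTRIBUTION SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION.

This paper concerns the choice of reorder intervals when several items flow through a tree of locations, demand rates are constant, and order costs are shared within a tree of item families. Roundy [1990] solved the continuous relaxation (P) of this problem in $O(ND\log N)$ time, where $N$ is the number of family–location pairs and $D$ is the depth of either tree. Rounding the solution gives a nested policy that is *98%-effective*: its cost is at most $1/0.98$ times the value of (P).

We give two deterministic algorithms for the same model. The first solves (P) exactly in $O(N(\log\log N)^3)$ time. The second finds a 98%-effective nested policy in $O(N)$ time, without solving (P). Time is counted in unit-cost operations on real numbers. Neither bound depends on the shapes of the trees or the sizes of the costs, and both improve on Roundy's bound even when $D$ is constant.

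### Problem Description.

Every location $\ell$ except the root has one supplier $\varphi(\ell)$. The families form a second rooted tree, whose leaves are the single items. The parent of family $i$ is $\beta(i)$. An order at a location incurs a fixed cost for each family that contains an ordered item. Holding costs are linear and shortages are forbidden. A policy is *nested* if a location orders an item whenever its supplier does. The criterion is long-run average cost.

### Review of the Literature.

The relaxation and its rounding are due to Maxwell and Muckstadt [1985] and Roundy [1986]. Federgruen and Zheng [1995] and Hochbaum and Queyranne [2003] treat general networks through minimum cuts. The latter method takes $O(N^2\log N)$ time here. The flow methods of Chen et al. [2022] give high-accuracy solutions to such order-constrained problems in almost-linear time when the data are suitably bounded. We know of no published improvement of Roundy's bound for exact solutions with arbitrary data.

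When both trees are paths, (P) amounts to weighted least-squares isotonic regression on a grid. Spouge, Wan and Wilbur [2003] solve that problem in $O(N^2)$ time, and Stout [2013] gives faster algorithms for restricted data. Both use a linear-time dynamic program for a single cut, which our Lemma 1 extends to products of trees. The numbers $\tau_n$ and formula (3) below correspond to Roundy's $T(C_n)$ and his Algorithm 2.

We borrow several other ideas. Blocks of polylogarithmic size speed up divide and conquer in [Italiano et al. 2011] for planar cuts, and in [Kolmogorov, Pock and Rolínek 2016] for piecewise-linear costs on a path. Algorithm 1 is a form of parametric search [Megiddo 1983], although it needs no parallel algorithm. Algorithm 3 combines the equal-cost increments of Koufogiannakis and Young [2013] with Doob's maximal inequality.

### Modelling the Problem.

Let $\mathcal N$ be the set of the $N$ *nodes* $n=(i,\ell)$. Put $f(n)=(i,\varphi(\ell))$ and $b(n)=(\beta(i),\ell)$. When the parent does not exist, put $f(n)=\top$ or $b(n)=\bot$. Number the nodes so that $f(n)$ and $b(n)$ come after $n$.

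Node $n$ has an order cost $K_n\ge0$ and a holding coefficient $g_n\ge0$. As in [Roundy 1990], we assume that $g_n>0$ for every single item at the root location. We also assume that some $K_n$ is positive. With $T_\top=\infty$, $T_\bot=0$ and $0/0=0$, the relaxation is

$$\text{(P)}\qquad \min\ c(T)=\sum_n\left[\frac{K_n}{T_n}+g_nT_n\right]\quad\text{such that}\quad T_{f(n)}\ge T_n\ge T_{b(n)}\ \text{ for all } n. \tag{1}$$

Its value $c^*$ bounds the cost of every nested policy from below [Roundy 1990, Section 1]. A *nested power-of-two policy with base* $B$ is a feasible $T$ whose entries have the form $B2^k$ with $k$ an integer. Its cost is $c(T)$. Roundy's guarantee is $\gamma c^*$, where $\gamma=1/(\sqrt2\ln2)=1.02013\ldots$. Our linear-time guarantee is $1.0204\,c^*$, and any fixed factor above $\gamma$ can be reached in linear time.

To solve (P) we use arithmetic, comparisons and a final square root at each node. To produce policies we also use logarithms, powers of two and integer parts.

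Section 2 develops the structure of (P). Section 3 contains the algorithms and the main results, Theorems 8 and 11. Section 4 lists open questions.

## 2. STRUCTURAL RESULTS.

### Notation.

We write $K(S)=\sum_{n\in S}K_n$, and similarly for other vectors. The smallest positive entries of $K$ and $g$ are $K_{\min}$ and $g_{\min}$. A set of nodes is *initial* if its indicator $\chi$, extended by $\chi(\top)=1$ and $\chi(\bot)=0$, satisfies $\chi(f(n))\ge\chi(n)\ge\chi(b(n))$ for all $n$.

### A Minimum Cut in Linear Time.

Give each node $m$ a *link* to $f(m)$ and a link to $b(m)$. For real weights $w_n$, define in increasing order of $n$

$$\Delta_n=w_n+\sum_{m:f(m)=n}\max(\Delta_m,0)+\sum_{m:b(m)=n}\min(\Delta_m,0). \tag{2}$$

The summands are the *flows* on the links entering $n$. If $\Delta_n>0$, node $n$ has *label* $+$ and *pointer* $\pi(n)=f(n)$. Otherwise it has label $-$ and pointer $\pi(n)=b(n)$. All $\Delta_n$ and all flows are nondecreasing in $w$. Let $S$ be the set of nodes whose pointer path ends at $\top$.

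**LEMMA 1.** $S$ is an initial set of maximum weight. More generally, let $A'\subseteq A$ be initial. Carry out the construction on $A\setminus A'$ alone, redirecting the $f$-links and $b$-links that leave this set to $\top$ and $\bot$, respectively. Then $A'\cup S$ has maximum weight among the initial sets between $A'$ and $A$.

**PROOF.** Let $\chi$ indicate $S$. Since $\chi(n)=\chi(\pi(n))$, the set is initial if $\chi(f(n))\ge\chi(b(n))$ for all $n$. This is clear if $f(n)=\top$ or $b(n)=\bot$. Otherwise let $d=b(f(n))=f(b(n))$. Downward induction gives $\chi(f(n))\ge\chi(d)\ge\chi(b(n))$.

For any initial set $S'$ with indicator $\chi'$, equation (2) gives

$$w(S')=\sum_n\Delta_n\,[\chi'(n)-\chi'(\pi(n))]+\sum_{n:\pi(n)=\top}\Delta_n .$$

Every term of the first sum is nonpositive, and all of them vanish for $S'=S$.

In the general case, a constraint with an end outside $A\setminus A'$ holds for every set between $A'$ and $A$. If $f(n)$ and $b(n)$ lie in $A\setminus A'$, so does $d$. The same proof therefore applies. $\square$

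### Thresholds.

Let $\bar t=1+K(\mathcal N)/g_{\min}$. The *true* weights at *time* $t$ are $w^t_n=K_n-tg_n$. They determine true flows, true labels and a set $S(t)$. Every nonempty initial set contains a node with $g_n>0$, so it has negative weight when $t>\bar t-1$.

Let $\tau_n$ be the first time in $[0,\bar t]$ at which $n$ has label $-$, or $\bar t$ if there is none. For $t<\bar t$, node $n$ is in $S(t)$ exactly when $b(n)$ is, or when $f(n)$ is and $t<\tau_n$. Hence $S(t)=\{n:x_n>t\}$, where $x_\top=\bar t$, $x_\bot=0$ and

$$x_n=\max\{x_{b(n)},\ \min\{\tau_n,x_{f(n)}\}\}. \tag{3}$$

This derivation holds for any weights that are nonincreasing and right-continuous in $t$. For the true weights, $x_n\le\bar t-1$ at every node.

**LEMMA 2.** Let $x'\in[0,\bar t]^{\mathcal N}$. Suppose that for $0<t<\bar t$, the set $\{n:x'_n>t\}$ is an initial set of maximum $w^t$-weight. Then $T=\sqrt{x'}$ solves (P).

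**PROOF.** $T$ is feasible because its upper level sets are initial. If $t\,g(\mathcal N)<K_{\min}$, then $\mathcal N$ outweighs every set that omits a node with $K_n>0$. Thus $T_n>0$ at those nodes. For any feasible $T'$ of finite cost, integrating the derivative of each cost term gives

$$c(T')-c(T)=\int_0^\infty \left[w^{u^2}(\{n:T_n>u\})-w^{u^2}(\{n:T'_n>u\})\right]\frac{du}{u^2}\ \ge\ 0.\qquad\square$$

### Blocks and Their States.

Insert dummy locations and families, with zero costs, until each vertex of either tree has at most two children. This multiplies $N$ by at most four. The problem is unchanged, because a feasible $T$ extends by treating each dummy as its nearest original ancestor. Put

$$\lambda=\lfloor\log_2N\rfloor+1,\qquad r=\lambda^7,\qquad s=4r^2 .$$

Work upward through each tree, cutting the edge above a vertex as soon as its remaining subtree has at least $r$ vertices. The resulting pieces have fewer than $2r$ vertices.

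A *block* is the product of a family piece and a location piece, so it has at most $s$ nodes. A *cut link* joins two blocks, and its ends are *terminals*. There are at most $4N/r$ terminals, and at most four links enter any node. We order the blocks by their last nodes, so that every cut link leads to a later block.

A *state* of a block $Q$ consists of a time $t$ and a number, called an *input*, on each cut link entering $Q$. Inputs need not be true flows. Applying (2) inside $Q$, with these inputs added to the weights $w^t$, gives the flows, labels and pointers of the state.

Write $\sigma\preceq\sigma'$ if the time of $\sigma$ is no larger than that of $\sigma'$ and its inputs are no smaller. In passing from $\sigma$ to $\sigma'$, flows can only decrease and labels can only change from $+$ to $-$.

### Subproblems.

A *subproblem* is an interval $(t_0,t_1]\subseteq(0,\bar t]$. Its node set is $V=S(t_0)\setminus S(t_1)$. The terminals in $V$, and the blocks containing them, are *active*. A state of $Q$ with time $t\in[t_0,t_1]$ is *accurate* if

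- (i) every link entering a node of $V\cap Q$ carries its true flow at time $t$, and
- (ii) no pointer leads out of $S(t_1)\cup\{\top\}$, and none leads out of $(\mathcal N\setminus S(t_0))\cup\{\bot\}$.

In an accurate state, the nodes of $V\cap Q$ have their true values $\Delta_n$ and their true labels. The next lemma lets us leave outdated inputs at inactive terminals.

**LEMMA 3.**

1. A link entering $V$ from outside has true flow zero throughout $[t_0,t_1]$.
2. Let $\sigma'\preceq\sigma\preceq\sigma''$, where $\sigma'$ and $\sigma''$ are accurate. If $\sigma$ has true inputs at the active terminals, then $\sigma$ is accurate.
3. An accurate state with time $t$ is accurate for every smaller subproblem whose closure contains $t$. Its pointers preserve membership in $S(t)\cup\{\top\}$. A state with all inputs true is accurate.

**PROOF.** A true pointer at time $t$ cannot leave $S(t')\cup\{\top\}$ when $t'\ge t$. Indeed, an $f$-pointer never does, and a $b$-pointer at time $t$ is still the pointer at time $t'$. Symmetrically, it cannot leave the complement of that set when $t'\le t$.

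In particular, no true pointer enters $V$ from outside. Only pointers carry nonzero flow, so Assertion 1 holds. The same observation gives Assertion 3: the nodes of $V$ have true pointers, and (ii) covers the other nodes.

For Assertion 2, a link entering $V\cap Q$ from outside $V$ carries zero in $\sigma'$ and $\sigma''$, hence also in $\sigma$. Induction on $n$ now gives (i). Each pointer of $\sigma$ is a pointer of $\sigma'$ or of $\sigma''$, which gives (ii). $\square$

**LEMMA 4.** If $n$ is an active terminal, then $x_n=\tau_m$ for some $m\in V$ in an active block.

**PROOF.** We have $0<x_n<\bar t$. By (3), some path of links with constant $x$-value leads from $n$ to a node $m$ with $x_m=\tau_m$. This path lies in $V$. The block of $m$ contains either $n$ or an end of a cut link on the path, so it is active. $\square$

### General Description of the Algorithm.

We find $x_n$ at the terminals by splitting subproblems recursively, and then finish each block separately. Apart from label changes, a test at a given time touches only the active terminals. Terminals are so few that each can take part in polylogarithmically many tests. Two things must be shown: that label changes are rare, and that this many tests suffice to find a balanced split.

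## 3. THE ALGORITHMS.

### Visiting and Sweeping a Block.

A *version* of a block $Q$ consists of nonincreasing affine weight functions $\omega_n$, a time $t\in[0,\bar t]$, and the labels that (2) gives inside $Q$ for the weights $\omega_n(t)$. Every state is represented by a version.

**LEMMA 5.** A first version of $Q$ can be built in $O(|Q|\log^2s)$ time. The following operations can be applied to any version, and leave it intact.

1. In $O(\log^2s)$ time, find $\Delta_n$, or the first point outside $Q$ on the pointer path from $n$, or the next time at which a label changes under the current weight functions.
2. Create a version with a new time and with $k$ weight functions replaced, provided that the new weight vector is componentwise at most, or componentwise at least, the old one. This takes $O(k\log^2s)$ time followed by $j+1$ steps of $O(\log^2s)$ time each, where $j$ is the number of labels in which the two versions differ.

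The proof is in Appendix A.

Each block keeps a search tree of *stored* states, ordered by time, each with its number of $-$ labels. Initially it holds the true states at $0$ and $\bar t$. We assume for now that it never holds more than $N$ states. We maintain the following invariant.

> (I) The stored states of a block form a chain under $\preceq$. Each active block has stored states at $t_0$ and $t_1$, and its stored states with times in $[t_0,t_1]$ are accurate.

The *load* $W(Q)$ is the number of active terminals in $Q$. We use two operations on an active block.

*Visit at $t\in[t_0,t_1]$.* We are given the true inputs at the active terminals. If no state with time $t$ is stored, let $\sigma'$ and $\sigma''$ be the stored states just before and just after $t$. Set the time to $t$ and overwrite the given inputs in each, obtaining $\hat\sigma'$ and $\hat\sigma''$. Compute these two states in alternating steps, and store whichever finishes first. Finally, read $\Delta_n$ at the active terminals.

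*Sweep over $[y,z]\subseteq[t_0,t_1]$.* Here $y$ and $z$ are consecutive stored times, and the true inputs at the active terminals are known affine functions on $[y,z]$. Start from the stored state at $y$ and substitute these functions. Advance from one label change to the next, listing the times of those in $(y,z)$. Keep the list, but store no new state.

**LEMMA 6.** Visits preserve (I). A sweep lists every $\tau_n\in(y,z)$ with $n\in V\cap Q$. Suppose that the intervals over which a block is swept have disjoint interiors. Then each visit or sweep takes $O(\lambda W(Q))$ time, apart from a total of $O(N\log^3s)$ time spent on label changes in the whole run.

**PROOF.** True flows are nonincreasing in time, and $\sigma'$ and $\sigma''$ are accurate. Therefore

$$\sigma'\preceq\hat\sigma'\preceq\hat\sigma''\preceq\sigma''. \tag{4}$$

Lemma 3 shows that (I) is preserved. The states met in a sweep also lie between two accurate stored states, so they are accurate and the list is complete.

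The *gap* between consecutive stored states is the set of nodes whose labels differ in them. The gaps of a block are disjoint. By (4), the two computations in a visit change disjoint subsets of one gap. If the winner changes $j$ labels, the other needs at least $j-1$ changes. Thus $j$ is at most one more than the size of the smaller of the two new gaps.

Charge the changes to the nodes of that smaller gap. A node is charged at most $\log_2s$ times, since its gap at least halves each time. In addition, a node changes label in at most one sweep. The bounds follow from Lemma 5 and $\log^2s=O(\lambda)$. $\square$

### Algorithm 1: Finding a Balanced Split.

A *window* $X$ is a run of consecutive active blocks, and $W(X)$ is their total load. Let $\nu_X(t)$ be the total number of $-$ labels in their stored states at time $t$. It is nondecreasing in $t$ and at most $N$.

We call $X$ *resolved* on $[y,z]$ if no node of $V$ in $X$ has $\tau_n\in(y,z)$, and the true flows leaving its active terminals have been recorded as affine functions on $[y,z]$.

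Suppose that all active blocks before $X$ are resolved on $[y,z]$. By Assertion 1 of Lemma 3, we can then visit the blocks of $X$ in order at any $t\in[y,z]$. If in addition no node of $V$ in $X$ has $\tau_n\in(y,z)$, then (2) and continuity show that the flows leaving those nodes are affine on $[y,z]$. In that case visits at $y$ and $z$ resolve $X$ by interpolation.

A *guide* is a procedure that answers "left" or "right" at any given time. To *consult* it at $t\in(y,z)$ is to replace $[y,z]$ by $[y,t]$ or $[t,z]$ according to the answer. Consulting it at $t\notin(y,z)$ does nothing. The *median guide* of $X$ on $[y,z]$ visits $X$ at $y$, $z$ and $t$, and answers "right" exactly when $\nu_X(t)\le[\nu_X(y)+\nu_X(z)]/2$. Its endpoints are fixed when it is created.

**Figure 1: Algorithm 1.** The arguments are $X$, an interval $[y,z]$ with $y<z$, and a guide $\Gamma$. All earlier active blocks are resolved on $[y,z]$.

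If $X$ is a single block $Q$:

1. Visit $Q$ at $y$ and $z$. By binary search with $\Gamma$, shrink $[y,z]$ until its ends are consecutive stored times.
2. If $[y,z]$ lies in an interval over which $Q$ was swept before, take the list of that sweep. Otherwise sweep $Q$ over $[y,z]$.
3. By binary search with $\Gamma$, shrink $[y,z]$ until no listed time is in its interior. Resolve $Q$ and return $[y,z]$.

Otherwise:

4. Split $X$ greedily into consecutive windows $X_1,\dots,X_k$, each of which is a single block or has load at most $W(X)/\lambda^2$.
5. For $j=1,\dots,k$, repeat the following steps until they end with $[y,z]=[y',z']$.
   - (a) Visit $X$ at $y$ and $z$. If $\nu_X(y)=\nu_X(z)$, resolve $X$ and return $[y,z]$.
   - (b) Apply Algorithm 1 to $X_j$, a copy of $[y,z]$, and the median guide of $X$ on $[y,z]$. Let $[y',z']$ be the result.
   - (c) Consult $\Gamma$ at $y'$ and then at $z'$.
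6. Return $[y,z]$.

**LEMMA 7.** Algorithm 1 returns an interval of positive length on which $X$ is resolved. It changes its interval only by consulting $\Gamma$, which it does $O(\lambda^2)$ times. The visits made during the call, other than those made by $\Gamma$, have total load $O(\lambda^5W(X))$.

**PROOF.** Swept intervals have stored endpoints. Hence the interval in Line 2 either lies in one of them or meets none of their interiors, and the hypothesis of Lemma 6 holds.

In Algorithm 2 below, every earlier subproblem either contains the current one or is disjoint from it. A reused list was therefore made for a superset of $V$, so it is still complete. This proves correctness for a single block, where $\Gamma$ is consulted $O(\lambda)$ times.

Now let $X$ have several blocks. Any two consecutive windows in Line 4 have load greater than $W(X)/\lambda^2$, so $k\le2\lambda^2$. If $\nu_X(y)=\nu_X(z)$, then no node of $V$ in $X$ changes its true label on $[y,z]$. This justifies Line 5(a).

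If Line 5(c) ends with $[y',z']$, then $X_j$ is resolved there, and it remains so on subintervals. Otherwise call the iteration a *failure*. In terms of the old endpoints, the new interval is then one of the following:

- $[y,y']$, where the median guide answered "right" at $y'$;
- $[z',z]$, where the median guide answered "left" at $z'$.

In both cases the integer $\nu_X(z)-\nu_X(y)$ is at least halved. There are thus at most $\lambda$ failures and at most $2\lambda^2+\lambda$ recursive calls. This proves the first two claims.

Charge to the call on $X$ its own visits, those of its median guides, and those of its single-block children. There are $O(\lambda^2)$ children, and each consults its guide $O(\lambda^2)$ times. The charge is therefore $O(\lambda^4W(X))$.

Each child with several blocks has load at most $W(X)/\lambda^2$. Counting failures, these children have total load at most

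$$W(X)+\lambda\cdot W(X)/\lambda^2=(1+1/\lambda)\,W(X).$$

The recursion has at most $\lambda$ levels, and $(1+1/\lambda)^\lambda<e$. Summing over the levels proves the last claim. $\square$

### Algorithm 2: Solving (P).

**Figure 2: Algorithm 2.**

1. Use (2) to compute and store the true states at $0$ and $\bar t$. Set $x_n=0$ for terminals outside $S(0)$.
2. Process $(0,\bar t]$. A subproblem without active terminals is skipped. Any other subproblem $(t_0,t_1]$ is processed as follows.
   - (a) Let $X$ consist of all active blocks. Apply Algorithm 1 to $X$, $[t_0,t_1]$, and the median guide of $X$ on $[t_0,t_1]$. Let $[y,z]$ be the result.
   - (b) Visit $X$ at $y$ and $z$. Determine which active terminals lie in $S(y)$ and which lie in $S(z)$.
   - (c) Set $x_n=z$ for those in $S(y)\setminus S(z)$. Process $(t_0,y]$ and $(z,t_1]$.
3. Let $M=1+K(\mathcal N)+\bar t\,g(\mathcal N)$. Treat each block as a separate network. Give a terminal weight $M$ for $t<x_n$ and $-M$ for $t\ge x_n$, and give the other nodes their true weights. Follow the label changes from time $0$ to $\bar t$, and apply (3) within the block to obtain $x'$. Return $T=\sqrt{x'}$.

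**THEOREM 8.** For arbitrary location and family trees, and costs as in Section 1, (P) can be solved exactly by a deterministic algorithm in $O(N(\log\log N)^3)$ unit-cost operations.

**PROOF.** We first check correctness. Invariant (I) passes to the two new subproblems by Lemma 3 and the visits in Line 2(b).

To carry out Line 2(b) at $t\in\{y,z\}$, take the active blocks in reverse order. For each active terminal, find the first point outside its block on its pointer path. By Lemma 3, the terminal is in $S(t)$ exactly when that point is in $S(t)\cup\{\top\}$.

The point is $\top$, $\bot$, or a terminal of a later block. If it is active, it has already been classified. If it is an inactive terminal, we know either its $x$-value or the pending subproblem that contains it, and either settles the question.

Since $X$ is resolved on $[y,z]$, Lemma 4 shows that no active terminal has $x_n\in(y,z)$. Thus Line 2(c) is correct.

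In Line 3, fix $t\in(0,\bar t)$. Each block $Q$ is a product of two trees, so Lemma 1 gives a maximum-weight initial set $S_Q$ of the block. The set $S(t)\cap Q$ is a competitor. By the choice of $M$, the two sets agree on terminals, so the true weight of $S_Q$ is at least that of $S(t)\cap Q$. Cut links join terminals, so the union of the sets $S_Q$ is initial. This union is $\{n:x'_n>t\}$ and has maximum weight. By Lemma 2, $T$ solves (P).

We now bound the time. By Lemma 4, $\nu_X(t_1)-\nu_X(t_0)\ge1$ in every subproblem that is not skipped. This number is at least halved in each new subproblem, because of the median guide and because the set of active blocks can only shrink. A terminal is therefore active in at most $\lambda$ subproblems.

By Lemma 7, all visits together, including those of the guides in Line 2(a), have load

$$O(\lambda^6N/r)=O(N/\lambda).$$

This estimate is valid up to the first moment at which a block holds more than $N$ states. A visit stores at most one state, so for large $N$ that moment never comes. For bounded $N$, we can apply Line 3 to the whole network as one block.

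Every sweep follows a visit to the same block. Lemma 6 now bounds the time of Line 2 by $O(N+N\log^3s)$. Line 1 takes $O(N\log^2s)$ time. So does Line 3, where we sort the terminal values within each block and each label changes at most once. Finally, $\log s=O(\log\log N)$. $\square$

**COROLLARY 9.** For real $d_n$ and positive $g_n$, the function $\sum_n g_n(x_n-d_n)^2$ can be minimized, subject to the order constraints of (1) between nodes, in $O(N(\log\log N)^3)$ unit-cost operations. This includes weighted least-squares isotonic regression on two-dimensional grids.

**PROOF.** Translate the $d_n$ so that they are positive, and put $K_n=g_nd_n$. The derivative of the $n$th term at $t$ is $-2w^t_n$. Negative values are never useful, and the integration in Lemma 2 shows that $x'$ is optimal. $\square$

### Algorithm 3: Policies in Linear Time.

Lemma 1 decides one power of two in linear time, but the number of relevant powers is unbounded. We first find a solution within a constant factor of $c^*$. It will confine each node to a constant number of powers.

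Let $F_n$ consist of $n$ and the nodes that reach it by $f$-links. Let $G_n$ consist of $n$ and the nodes that reach it by $b$-links. Say that $a=(i,k)$ is *below* $m=(j,\ell)$ if $\ell$ is $k$ or an ancestor of $k$, and $i$ is $j$ or an ancestor of $j$. This is the order imposed by (1). For such a pair, the node $n=(i,\ell)$ has $a\in F_n$ and $m\in G_n$.

**Figure 3: Algorithm 3.** All $K_n$ and $g_n$ are positive.

1. For $n=1,\dots,N$, put
$$u^0_n=\sum_{m:f(m)=n}\frac{K(F_m)}{K(F_n)}\,u_m,\qquad v^0_n=\sum_{m:b(m)=n}\frac{g(G_m)}{g(G_n)}\,v_m .$$
Then choose the least $\delta_n\ge0$ for which
$$u_n=\sqrt{(u^0_n)^2+\delta_n/K(F_n)},\qquad v_n=\sqrt{(v^0_n)^2+\delta_n/g(G_n)}$$
satisfy $u_nv_n\ge1$.
2. Put $\hat u_a=\max\{u_n:a\in F_n\}$. Return $\tilde T_m=\max\{\hat u_a^{-2}:a\text{ is below }m\}$.

**LEMMA 10.** If all $K_n$ and $g_n$ are positive, Algorithm 3 returns in $O(N)$ time a feasible $\tilde T$ with $c(\tilde T)\le64c^*$.

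**PROOF.** Each $\delta_n$ is zero or the root of a quadratic. The sums and maxima require a constant number of passes over the links. Feasibility is immediate from Line 2.

Let $\delta=\sum_n\delta_n$. Build a vector $\xi$ from zero by adding $u_n-u_n^0$ to every coordinate in $F_n$ at step $n$. By induction, this step raises the $K$-weighted mean of $\xi$ on $F_n$ from $u^0_n$ to $u_n$. It therefore raises $\sum_aK_a\xi_a^2$ by $K(F_n)[u_n^2-(u_n^0)^2]=\delta_n$. Build $\zeta$ in the same way from $v$, $g$ and the sets $G_n$. At the end,

$$\sum_aK_a\xi_a^2=\sum_ag_a\zeta_a^2=\delta. \tag{5}$$

Let $T$ solve (P). If $\delta_n>0$ then $u_nv_n=1$, so $u_n\le T_n^{-1/2}$ or $v_n\le T_n^{1/2}$. In the first case, $T_a\le T_n$ on $F_n$ gives

$$\delta_n\le2K(F_n)\,u_n(u_n-u^0_n)\le2(u_n-u_n^0)\sum_{a\in F_n}K_aT_a^{-1/2}.$$

In the second case, similarly, $\delta_n\le2(v_n-v^0_n)\sum_{a\in G_n}g_aT_a^{1/2}$. Summing over $n$, and using (5) and the Cauchy–Schwarz inequality, we get

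$$\delta\le2\sum_a\left[K_a\xi_aT_a^{-1/2}+g_a\zeta_aT_a^{1/2}\right]\le2\sqrt{2\delta c^*}.$$

Hence $\delta\le8c^*$.

The next step is Doob's argument. Any two sets $F_n$ are nested or disjoint. For $h>0$, the set $E_h=\{a:\hat u_a>h\}$ is thus a disjoint union of sets $F_n$ on which the mean of $\xi$ exceeds $h$. It follows that $hK(E_h)\le\sum_{a\in E_h}K_a\xi_a$. Integration over $h$ gives $\frac12\sum_aK_a\hat u_a^2\le\sum_aK_a\xi_a\hat u_a$, and so $\sum_aK_a\hat u_a^2\le4\delta$. Likewise $\sum_mg_m\hat v_m^2\le4\delta$, where $\hat v_m=\max\{v_n:m\in G_n\}$.

If $a$ is below $m$, then $\hat u_a\hat v_m\ge u_nv_n\ge1$ for the node $n$ identified above. Thus $\hat u_m^{-2}\le\tilde T_m\le\hat v_m^2$, and $c(\tilde T)\le8\delta\le64c^*$. $\square$

**THEOREM 11.** Let the trees be arbitrary and the costs be as in Section 1. Let $0<\epsilon\le1$, and let $q$ be a positive integer. The following can be computed deterministically in the stated numbers of unit-cost operations.

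1. For a given base $B$, a nested power-of-two policy costing at most $1+\epsilon$ times any other with that base, in $O(N\log(2/\epsilon))$ operations.
2. A nested power-of-two policy costing at most $(1+\epsilon)\left(1+\frac1{24q^2}\right)\gamma c^*$, in $O(qN\log(2/\epsilon))$ operations.
3. Given a strictly positive solution of (P), a nested power-of-two policy costing at most $\gamma c^*$, in $O(N)$ operations.

For $q=20$ and $\epsilon=10^{-4}$, the factor in Assertion 2 is less than $1.0204<1/0.98$. A 98%-effective nested policy can therefore be found in $O(N)$ time.

The proof is in Appendix B.

## 4. DIRECTIONS FOR FURTHER WORK.

We do not know whether (P) can be solved exactly in linear time. One factor $\log\log N$ in Theorem 8 comes from the splitting of gaps, and two come from Lemma 5. The blocks are very large, so that theorem is of theoretical interest. The algorithm of Theorem 11 uses only passes over arrays, and would be worth testing.

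Both algorithms rely on the identity $b(f(n))=f(b(n))$. Our results do not cover general bills of material or non-nested policies.

## APPENDIX A: PROOF OF LEMMA 5.

Given any labels on $Q$, form a rooted tree by joining each node to the target of its pointer. All targets outside $Q$ are merged into a root $o$. Identify each node with the edge above it. Let $\Sigma_n$ be the sum of $\omega_m$ over the subtree of $n$. If the labels of all nodes before $n$ are correct, then $\Sigma_n(t)=\Delta_n$.

### Correcting the Labels.

Suppose that the weights have decreased, so that every $-$ label is still correct. Call a $+$ node *violated* if $\Sigma_n(t)\le0$. We claim that $\Delta_n\le\Sigma_n(t)$ whenever no proper descendant of $n$ is violated.

Use induction on $n$, and consider a link from $m\in Q$ to $n$. If it is not a pointer, it is a $b$-link or an $f$-link from a $-$ node, so its flow is nonpositive. If it is a pointer, then $\Delta_m\le\Sigma_m(t)$, and also $\Sigma_m(t)>0$ when $m$ has label $+$. Its flow is therefore at most $\Sigma_m(t)$. Equation (2) proves the claim.

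A violated node without violated descendants can thus be given the label $-$ for good. When no violated node remains, induction on $n$ shows that all labels are correct.

If the weights have increased, call a $-$ node violated when $\Sigma_n(t)>0$. The same argument, with the inequalities reversed, applies.

### The Data Structure.

We use a top tree with $o$ exposed. This is a binary hierarchy of connected edge sets, called *clusters*, whose leaves are the edges. Two siblings share one vertex. A *boundary vertex* of a cluster is a vertex of it that is exposed or meets an outside edge, and each cluster has at most two.

By Theorem 1 of [Alstrup et al. 2005], a top tree of height $O(\log s)$ can be maintained in $O(s)$ space. Each link, cut or expose takes $O(\log s)$ worst-case time and replaces $O(\log s)$ clusters.

Here the top vertex of a cluster $C$ is always a boundary vertex. If there is a second one, the path between them is the *spine* of $C$. Let $\Sigma^C_n$ be the part of $\Sigma_n$ contributed by $C$. Off the spine, $\Sigma_n=\Sigma_n^C$. On the spine, $\Sigma_n=\Sigma^C_n+\Omega$, where $\Omega$ is the total weight outside $C$ below its lower boundary vertex.

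The record of $C$ holds:

- its total weight function $\omega^C$, and its top spine edge;
- the first time $\theta^C$ at which some $+$ edge off the spine has $\Sigma_n\le0$, or $\infty$ if there is none;
- a representation of $\mu^C=\min\{\Sigma^C_n:n\text{ is a }+\text{ edge on the spine}\}$.

The $-$ edges are handled in the same way, using the functions $-\omega_n(\bar t-t)$ and strict inequalities.

The spine of each child is contained in that of $C$ or has no edge in common with it. Hence $\mu^C$ is infinite, or is the function of one child plus an affine function, or is

$$\min\{\mu^{C_2},\ \mu^{C_1}+\omega^{C_2}\},$$

where the child $C_2$ hangs below the child $C_1$.

In the last case, $h_1=\mu^{C_2}-\omega^{C_2}$ is nondecreasing and $h_2=\mu^{C_1}$ is nonincreasing. Comparison at $0$ and $\bar t$ shows whether one child gives the minimum throughout. If not, we store a *switch point* $\kappa$ with $h_1(\kappa)=h_2(\kappa)$, together with $\mu^C(\kappa)$.

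One descent through these records evaluates $\mu^C$. One descent also finds the first time at which $\mu^C$, plus a given nonincreasing affine function, is nonpositive. This yields $\theta^C$ in $O(\log s)$ time from the values $\theta$ of the children and from any child spine that is not part of the new spine.

We find $\kappa$ by a simultaneous descent, in the manner of Overmars and van Leeuwen [1981]. Keep an interval with $h_1\le h_2$ at its left end and $h_1\ge h_2$ at its right end. For each $h_i$, keep a cluster whose function $\mu$ differs from $h_i$ on this interval by a known affine function. Whenever such a cluster is not a leaf and has no switch point inside the interval, replace it by the appropriate child.

If both clusters are leaves, solve a linear equation. Otherwise let $\kappa_1$ and $\kappa_2$ be their switch points, where a leaf borrows the switch point of the other cluster. There are two cases.

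- If $h_1(\kappa_1)\le h_2(\kappa_2)$, monotonicity gives $h_1\le h_2$ at $\min(\kappa_1,\kappa_2)$. This point becomes the left end.
- Otherwise $h_1\ge h_2$ at $\max(\kappa_1,\kappa_2)$. This point becomes the right end.

In either case one cluster then descends. A record is therefore built in $O(\log s)$ time.

### The Operations.

A label change is a cut, a link and an expose. A weight change affects only the ancestors of one leaf. After either, we build $O(\log s)$ new records from the bottom up, in $O(\log^2s)$ time. The first version is built by adding the edges one at a time.

Given $\Omega$, we can test in $O(\log s)$ time whether a cluster contains a violated edge. Descend from the root, maintaining $\Omega$, and always enter a child that contains a violated edge. When one child hangs below the other, prefer the lower one. The edge reached has no violated descendant, and the search takes $O(\log^2s)$ time.

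Descending to the leaf $n$ gives $\Sigma_n(t)=\Delta_n$. The next label change occurs at the time $\theta$ of the root cluster.

To find where the pointer path from $n$ leaves $Q$, ascend from the leaf $n$ and keep the highest edge of that path in the current cluster. This edge changes only when the cluster hangs below its sibling, and it then becomes the top spine edge of the sibling.

Finally, old versions must survive. Records are never altered and refer only to the records of their children, so versions can share them. We keep the remaining $O(s)$ memory cells in a balanced tree with path copying [Driscoll et al. 1989]. An access then costs $O(\log s)$, and each query, weight change or label change makes $O(\log s)$ accesses. $\square$

## APPENDIX B: PROOF OF THEOREM 11.

### Assertion 1.

Suppose first that all costs are positive. Compute $\tilde T$ by Algorithm 3, and put

$$H=\lceil\log_2(192/\epsilon)\rceil,\qquad l_n=\lfloor\log_2(\tilde T_n/B)\rfloor-H,\qquad h_n=l_n+2H+1 .$$

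Take any nested policy $T_n=B2^{k_n}$, and move each $k_n$ to the nearest point of $[l_n,h_n]$. The result is nested, because $l$ and $h$ respect the order. Raising $k_n$ costs at most $2^{-H}g_n\tilde T_n$, and lowering it costs at most $2^{-H}K_n/\tilde T_n$. By Lemma 10, the total increase is at most $\epsilon c^*/3$. An optimal policy within these ranges is thus within a factor $1+\epsilon/3$ of every nested policy with base $B$.

To find one, define for each integer $k$ the initial sets $A'_k=\{n:l_n>k\}$ and $A_k=\{n:h_n>k\}$. The saving from raising the exponent of $n$ from $k$ to $k+1$ is

$$e^k_n=\frac{K_n}{B2^{k+1}}-g_nB2^k,$$

which decreases in $k$. Use Lemma 1 to find an initial set $S_k$ of maximum $e^k$-weight between $A'_k$ and $A_k$. Each node lies in $2H+1$ of the sets $A_k\setminus A'_k$. With an array of that length at each node, one forward and one backward pass handle all $k$ in $O(NH)$ time.

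Put $k_n=l_n+|\{k:n\in S_k\setminus A'_k\}|$. Up to a constant, this vector is a sum of indicators of initial sets, so the policy is nested. Since $e^k_n$ decreases in $k$, its saving relative to the policy with exponents $l$ is at least

$$\sum_k e^k(S_k\setminus A'_k).$$

Any other nested exponents $k'_n$ within the ranges save exactly $\sum_k e^k(\{n:k'_n>k\}\setminus A'_k)$, which is no larger. Our policy is therefore optimal within the ranges.

Now allow zero costs. A node with $K_n>0$ is below a node with $g_m>0$, so $c^*\ge\sqrt{K_{\min}g_{\min}}$. Choose $T_-\le T_+$ of the form $B2^k$, and then $\eta>0$, so that

$$g(\mathcal N)\,T_-+\frac{K(\mathcal N)}{T_+}+\eta N\left(\frac1{T_-}+T_+\right)\le\frac\epsilon3\sqrt{K_{\min}g_{\min}} .$$

Add $\eta$ to every $K_n$ and $g_n$, and run the procedure above. Any nested policy $T$ with base $B$, truncated to $[T_-,T_+]$, has perturbed cost at most $(1+\epsilon/3)c(T)$. The output therefore costs at most $(1+\epsilon/3)^2c(T)\le(1+\epsilon)c(T)$.

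### Assertion 2.

This is the averaging argument of [Roundy 1986], applied to finitely many bases. Let $T$ solve (P). Round each positive $T_n$ to the nearest number $2^{\theta+k}$ on a logarithmic scale, and let $R(\theta)$ be the resulting cost. Rounding preserves the order. Zero entries have $K_n=0$ and can be given a common, arbitrarily small value. Hence the infimum of the costs of nested policies with base $2^\theta$ is at most $R(\theta)$.

The nodes that share a positive value of $T$ can be rescaled slightly in either direction. By optimality, their total order cost equals their total holding cost. Multiplying their value by $2^d$ thus multiplies their cost by $\cosh(d\ln2)$. In particular, $\int_0^1R(\theta)\,d\theta=\gamma c^*$.

For $\theta=0,1/q,\dots,(q-1)/q$, the rounding errors $d$ of one value form a progression with step $1/q$. Its center $d_0$ satisfies $|d_0|\le1/(2q)$. With $a=(\ln2)/(2q)$, the mean of the multipliers is

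$$\cosh(d_0\ln2)\,\frac{\sinh(qa)}{q\sinh a}\ \le\ \gamma\,a\coth a\ \le\ \gamma\left(1+\frac{a^2}3\right)\ \le\ \gamma\left(1+\frac1{24q^2}\right).$$

Apply Assertion 1 to these $q$ bases and keep the cheapest policy.

### Assertion 3.

On $[0,1]$, the contribution of a node to $R$ has at most one breakpoint. On either side of it, the contribution has the form $\alpha2^{-\theta}+\alpha'2^\theta$ with $\alpha,\alpha'\ge0$.

Maintain an interval on which the mean of $R$ is at most $\gamma c^*$, starting with $[0,1]$. Split it at the median of its interior breakpoints, and keep the part with the smaller mean. Add together the coefficients of all nodes that no longer have an interior breakpoint.

With linear-time selection [Blum et al. 1973], the work per round decreases geometrically and totals $O(N)$. In the interior of the last interval $R$ is convex, so its value at the midpoint is at most its mean. $\square$

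## REFERENCES

Alstrup, S., J. Holm, K. de Lichtenberg and M. Thorup, "Maintaining Information in Fully Dynamic Trees with Top Trees," *ACM Transactions on Algorithms* 1 (2005), 243–264. The theorem number refers to arXiv:cs/0310065.

Blum, M., R.W. Floyd, V. Pratt, R.L. Rivest and R.E. Tarjan, "Time Bounds for Selection," *Journal of Computer and System Sciences* 7 (1973), 448–461.

Chen, L., R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum Flow and Minimum-Cost Flow in Almost-Linear Time," *Proceedings of FOCS*, 2022.

Driscoll, J.R., N. Sarnak, D.D. Sleator and R.E. Tarjan, "Making Data Structures Persistent," *Journal of Computer and System Sciences* 38 (1989), 86–124.

Federgruen, A. and Y.S. Zheng, "Efficient Algorithms for Finding Optimal Power-of-Two Policies for Production/Distribution Systems with General Joint Setup Costs," *Operations Research* 43 (1995), 458–470.

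Hochbaum, D.S. and M. Queyranne, "Minimizing a Convex Cost Closure Set," *SIAM Journal on Discrete Mathematics* 16 (2003), 192–207.

Italiano, G.F., Y. Nussbaum, P. Sankowski and C. Wulff-Nilsen, "Improved Algorithms for Min Cut and Max Flow in Undirected Planar Graphs," *Proceedings of STOC*, 2011.

Kolmogorov, V., T. Pock and M. Rolínek, "Total Variation on a Tree," *SIAM Journal on Imaging Sciences* 9 (2016), 605–636.

Koufogiannakis, C. and N.E. Young, "Greedy Δ-Approximation Algorithm for Covering with Arbitrary Constraints and Submodular Cost," *Algorithmica* 66 (2013), 113–152.

Maxwell, W.L. and J.A. Muckstadt, "Establishing Consistent and Realistic Reorder Intervals in Production-Distribution Systems," *Operations Research* 33 (1985), 1316–1341.

Megiddo, N., "Applying Parallel Computation Algorithms in the Design of Serial Algorithms," *Journal of the ACM* 30 (1983), 852–865.

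Overmars, M.H. and J. van Leeuwen, "Maintenance of Configurations in the Plane," *Journal of Computer and System Sciences* 23 (1981), 166–204.

Roundy, R.O., "A 98%-Effective Lot-Sizing Rule for a Multi-Product, Multi-Stage Production/Inventory System," *Mathematics of Operations Research* 11 (1986), 699–727.

Roundy, R.O., "Computing Nested Reorder Intervals for Multi-Item Distribution Systems," *Operations Research* 38 (1990), 37–52. Also Technical Report No. 751, School of Operations Research and Industrial Engineering, Cornell University, revised 1988.

Spouge, J., H. Wan and W.J. Wilbur, "Least Squares Isotonic Regression in Two Dimensions," *Journal of Optimization Theory and Applications* 117 (2003), 585–605.

Stout, Q.F., "Isotonic Regression via Partitioning," *Algorithmica* 66 (2013), 93–112.
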